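\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\SHD}{\mathrm{sHD}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\tr}{^{\top}}

\begin{document}

\title{\bf Tight hardness of approximation for the\\ scatter halfspace median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
A scatter halfspace median of $n$ points in $\R^d$ is a matrix of maximal scatter halfspace depth (\textbf{sHD}). Assuming $\mathrm P\ne\mathrm{NP}$, we determine up to a constant factor how deep a matrix can be found in polynomial time, for worst-case rational data and with $d$ part of the input. A positive semidefinite matrix of depth at least $n/(d^2+d+4)$ can always be found. Finding one of depth greater than $22\,n/d^2$ is NP-hard, even for centrally symmetric data that are promised to admit a positive definite matrix of depth at least $cn$, where $c>0$ is a small absolute constant. The best approximation ratio is therefore of exact order $d^2$. It is also NP-hard to decide whether a given matrix has depth $0$ or depth at least $cn$. The proof uses Kerdock codes and a new linear encoding of sign vectors by sign vectors.

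\section{Introduction: Scatter halfspace median and its computation}

The location halfspace depth \citep{Tukey,DG} ranks the points of $\R^d$ by their centrality in a dataset, and its maximizers serve as multivariate medians. Its counterpart for dispersion goes back to \citet{Zhang}, and was developed by \citet{CGR} and \citet{PVB}. Let $\X$ consist of $x_1,\dots,x_n\in\R^d$, with repetitions allowed. We take the center as given and move it to the origin. The scatter halfspace depth of a positive semidefinite matrix $\Sigma$ is then
\begin{equation}\label{eq:shd}
\SHD(\Sigma,\X)=\min_{u\ne0}\ \min\Big\{\#\{i:(u\tr x_i)^2\le u\tr\Sigma u\},\ \#\{i:(u\tr x_i)^2\ge u\tr\Sigma u\}\Big\}.
\end{equation}
A positive definite matrix of the largest possible depth is a \emph{scatter halfspace median}. \citet{CGR} proved that, suitably scaled, it is a minimax optimal estimator of scatter under Huber's contamination model.

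Much less is known about its computation. \citet{CGR} used a heuristic search over finitely many directions. \citet{PVB} pointed out that, although \eqref{eq:shd} involves only directions in $\R^d$, the maximization takes place in dimension $d(d+1)/2$. \citet{Liu} gave the first exact algorithm for the depth of a given matrix. It enumerates tangent hyperplanes of an ellipsoid through up to $d-1$ observations, and its cost is exponential in $d$. They therefore proposed two randomized approximations and assessed them by simulation. This leaves open what an efficient approximation can guarantee, both for the depth and for the median.

For location, evaluating the depth is NP-hard \citep{JP}, and the closely related maximum feasible subsystem problem is W[1]-hard in the dimension \citep{GKR}. Points of depth about $n/d$ can nevertheless be found efficiently \citep{Cher,DP,FD}. Several other robust estimators are NP-hard to compute exactly \citep{Bern}, and robust covariance estimation is subject to statistical query lower bounds \citep{DKS}. Closest in spirit to our result is that of \citet{HM}, who match an algorithm for robust subspace recovery with a lower bound based on small set expansion. We know of no earlier hardness of approximation result for the scatter halfspace median.

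We show that the polynomial-time limit for scatter is depth of order $n/d^2$. That depth is attained on every dataset by a weighted covariance matrix. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can guarantee more than $22\,n/d^2$, even when a matrix of depth $cn$ exists. Here $c$ is an absolute constant, which our proof leaves very small. Thus it is the dimension of the space of matrices, and not that of the space of directions, that governs the problem. The lower bound is our main contribution; the algorithm is an application of known tools. These are worst-case results for growing $d$. They do not exclude better algorithms for samples from particular models, such as contaminated elliptical distributions.

Section~\ref{sec:main} states the results and outlines the reduction. Section~\ref{sec:alg} gives the algorithm. The hardness proofs are in the Appendix.

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual $\ell_1$ and $\ell_\infty$ norms, $e_i$ for the coordinate vectors, and $\preceq$ for the Loewner order. A \emph{sign vector} has all entries in $\{-1,1\}$. A dataset or random vector is \emph{symmetric} if it is invariant under $x\mapsto-x$. Inputs are rational, and running time is measured in their bit length.

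\section{Methodology and main results}\label{sec:main}

In Section~\ref{sec:lin} we read a bound on the depth as a system of linear constraints, and introduce a tolerance. The theorems are in Section~\ref{sec:thm}, and the idea of the reduction is in Section~\ref{sec:idea}.

\subsection{Depth as a system of linear constraints}\label{sec:lin}

A hardness result for \eqref{eq:shd} might be suspected to rest on exact ties. To rule this out we work with a more lenient quantity.

\begin{definition}
For $\eta\ge0$, the \emph{depth with tolerance $\eta$} is
\[
\SHD_\eta(\Sigma,\X)=\min_{u\ne0}\min\Big\{\#\{i:(u\tr x_i)^2\le(1+\eta)\,u\tr\Sigma u\},\ \#\{i:(1+\eta)(u\tr x_i)^2\ge u\tr\Sigma u\}\Big\}.
\]
\end{definition}

Clearly $\SHD_\eta\ge\SHD_0=\SHD$. If $\SHD_\eta(\Sigma,\X)>k$, then for all $u\ne0$ and $t>0$,
\begin{align}
|u\tr x_i|\ge t\text{ with at most $k$ exceptions}&\quad\Longrightarrow\quad u\tr\Sigma u\ge t^2/(1+\eta),\label{eq:low}\\
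|u\tr x_i|\le t\text{ with at most $k$ exceptions}&\quad\Longrightarrow\quad u\tr\Sigma u\le(1+\eta)\,t^2.\label{eq:up}
\end{align}
Indeed, each of the two sets in the definition contains a non-exceptional point. We call $u$ \emph{flat} if $|u\tr x_i|=1$ for all $i$. A flat direction forces $u\tr\Sigma u$ to be close to $1$.

\subsection{Main theorems}\label{sec:thm}

\begin{theorem}\label{thm:main}
There is an absolute constant $c\in(0,1/22)$ with the following property. Consider symmetric datasets $\X$ of $n$ points in $\Q^d$, with $n$ and $d\ge1/c$ part of the input, for which some positive definite matrix has depth at least $cn$. Unless $\mathrm P=\mathrm{NP}$, neither of the following tasks can be solved on all such datasets in polynomial time.
\begin{itemize}
\item[(i)] Find a positive semidefinite $\Sigma$ with $\SHD(\Sigma,\X)>22\,n/d^2$, or even one with $\SHD_\eta(\Sigma,\X)>22\,n/d^2$ for $\eta=1/(10d)$.
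\item[(ii)] Find $\Sigma$ with $\Lambda^{-1}\Sigma^*\preceq\Sigma\preceq\Lambda\Sigma^*$ for some scatter halfspace median $\Sigma^*$, where $\Lambda=2^{d^a}$ and $a$ is any fixed positive integer.
\end{itemize}
\end{theorem}

The origin is the halfspace median of a symmetric dataset. Theorem~\ref{thm:main} therefore also covers the usual centering at the halfspace median. The next result concerns values of the depth.

\begin{theorem}\label{thm:value}
With the same constant $c$, it is NP-hard to distinguish
\begin{itemize}
\item[(i)] $\SHD(\Sigma,\X)=0$ from $\SHD(\Sigma,\X)\ge cn$, given $\X$ and a positive definite $\Sigma$;
\item[(ii)] datasets on which every positive semidefinite matrix has depth at most $22\,n/d^2$ from those on which some positive definite matrix has depth at least $cn$, where $d\ge1/c$.
\end{itemize}
\end{theorem}

Thus, unless $\mathrm P=\mathrm{NP}$, the quantity computed by \citet{Liu} cannot be approximated in polynomial time within any factor, or with additive error below $cn/2$. Both theorems apply to bounded-error randomized algorithms if one assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ instead.

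\begin{theorem}\label{thm:alg}
For every dataset $\X$ of $n$ points in $\Q^d$, one can compute in polynomial time positive semidefinite matrices $\Sigma_1$ and $\Sigma_2$ such that
\[
\SHD(\Sigma_1,\X)\ge\frac{n}{d^2+d+4},\qquad
\SHD_\eta(\Sigma_2,\X)\ge\frac{\eta}{1+\eta}\cdot\frac{n}{d+2}\quad\text{for all }\eta>0.
\]
\end{theorem}

No depth exceeds $n$. Hence, if $\mathrm P\ne\mathrm{NP}$, the best polynomial-time approximation ratio for maximizing \textbf{sHD} over positive semidefinite matrices lies between $cd^2/22$ and $d^2+d+4$.

\subsection{The reduction: General description}\label{sec:idea}

Flat directions are hard to find, but this alone proves nothing about the median. The sample covariance matrix satisfies the constraints of all flat directions without finding any of them. We need hidden constraints that contradict each other, although each has only a fraction $O(d^{-2})$ of exceptions. When they are absent, some matrix must have depth proportional to $n$. There are four steps.
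\begin{itemize}
\item[\textbf{(S$_1$)}] A shortened Kerdock code gives a random sign vector $K$ and a contradictory family of constraints of types \eqref{eq:low} and \eqref{eq:up}. Each has exceptional probability $O(d^{-2})$.
\item[\textbf{(S$_2$)}] A Boolean formula $\varphi$ is turned into a random vector $Y$, its \emph{switch}. If $\varphi$ is satisfiable, $Y$ has a flat direction. Otherwise every projection of $Y$ is both small and large with constant probability, measured against one quadratic form.
\item[\textbf{(S$_3$)}] A block of coordinates equals $(K,0)$ on some observations and $(0,Y)$ on the others. A flat direction of $Y$ extends the constraints of $K$ to all observations. This forces one diagonal entry of every deep matrix to be nearly zero.
\item[\textbf{(S$_4$)}] Four blocks are combined, two for each of two formulas, so that the four entries cannot all be small. If exactly one formula is satisfiable, a very deep matrix exists, and every moderately deep matrix reveals which formula it is.
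\end{itemize}
Step \textbf{(S$_2$)} takes most of the work. Standard reductions produce sparse data, which have directions orthogonal to almost all observations. We remove such directions by an encoding that keeps flat directions exactly flat.

\section{Computational algorithms}\label{sec:alg}

We use the algorithmic form of the transform of \citet{Forster} due to \citet{DKT}. Given nonzero $z_1,\dots,z_n\in\Q^p$ and a rational $\delta\in(0,1)$, it finds in polynomial time a subspace $V$ of dimension $r\ge1$ that contains $m\ge rn/p$ of the points, and an invertible linear map $B$ of $V$, such that
\[
\sum_{z_i\in V}\frac{(t\tr Bz_i)^2}{\|Bz_i\|^2}\ge(1-\delta)\frac mr\|t\|^2\qquad\text{for all }t\in V.
\]

\begin{algo}\label{alg}
\textbf{Inputs:} $\X$ and $j\in\{1,2\}$.
\begin{itemize}
\item[]\textbf{Step 1.} If $j=1$, let $z_i=(x_ix_i\tr,1)$ and $p=d(d+1)/2+1$. If $j=2$, let $z_i=(x_i,1)$ and $p=d+1$.
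\item[]\textbf{Step 2.} Compute $V$ and $B$ for $\delta=1/(4p+4)$.
\item[]\textbf{Step 3.} For $z_i\in V$ choose a rational $\omega_i$ with $1-\delta\le\omega_i\|Bz_i\|\le1$. Put $\omega_i=0$ otherwise.
\item[]\textbf{Output:} $\Sigma_j=\sum_i\omega_i^j\,x_ix_i\tr\big/\sum_i\omega_i^j$.
\end{itemize}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
On $V$, a linear functional $f$ has the form $f(z)=t\tr Bz$ with $t\in V$. Then $\omega_i|f(z_i)|\le\|t\|$ for every $i$. Since $(1-\delta)^3\ge p/(p+1)$, we obtain
\begin{equation}\label{eq:lev}
\sum_i\omega_i^2f(z_i)^2\ge\frac{n}{p+1}\max_i\omega_i^2f(z_i)^2 .
\end{equation}
Fix $u\ne0$ and write $q=u\tr\Sigma_ju$.

Let $j=1$ and $s_i=\omega_i\big((u\tr x_i)^2-q\big)$. These numbers sum to zero and have the form $\omega_if(z_i)$. If they all vanish, both counts in \eqref{eq:shd} are at least $m\ge n/p$. Otherwise put $s=\max_i|s_i|$. By \eqref{eq:lev}, $\sum_i|s_i|\ge\sum_is_i^2/s\ge ns/(p+1)$. The positive and the negative terms each give half of this sum. So there are at least $n/(2p+2)=n/(d^2+d+4)$ terms of each sign.

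Let $j=2$ and $\pi_i=\omega_i^2/\sum_l\omega_l^2$. By \eqref{eq:lev}, $\pi_i\le(d+2)/n$ and $\pi_i(u\tr x_i)^2\le(d+2)q/n$. By Markov's inequality, the points with $(u\tr x_i)^2\le(1+\eta)q$ have total weight at least $\eta/(1+\eta)$. This bounds the first count. The points with $(1+\eta)(u\tr x_i)^2\ge q$ contribute at least $q\eta/(1+\eta)$ to $q=\sum_i\pi_i(u\tr x_i)^2$. This bounds the second count if $q>0$; if $q=0$, that count is $n$.
\end{proof}

\subsubsection*{C1: Origin of the algorithm}
The passage from a Forster transform to a deep point is known for location; see \citet{Cher} and especially \citet{FD}. For $j=1$ we apply it to the points $x_ix_i\tr$. For $j=2$ the weights approximate those of the M-estimator of \citet{Tyler} for the points $(x_i,1)$ in $V$.

\subsubsection*{C2: Singular matrices}
If every hyperplane through the origin contains fewer than $k$ observations, every matrix of depth at least $k$ is positive definite. So $\Sigma_1$ is positive definite for data in general position with $n>d(d^2+d+4)$. For arbitrary data singular outputs must be allowed: if $\X$ lies in a proper linear subspace, all positive definite matrices have depth zero.

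\subsubsection*{C3: The tolerance}
For $\eta=30/d$ and large $d$, the matrix $\Sigma_2$ has $\SHD_\eta(\Sigma_2,\X)>22\,n/d^2$. The tolerance $1/(10d)$ in Theorem~\ref{thm:main} is therefore also of optimal order.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:value}}

Section~\ref{sec:blocks} introduces the components of the dataset, and Section~\ref{sec:data} assembles them. Section~\ref{sec:deep} exhibits a deep matrix. Section~\ref{sec:read} shows what any deep matrix reveals, and Section~\ref{sec:end} concludes.

We identify a dataset with a random vector $X$ drawn uniformly from it, and write $D(\Sigma,X)=\SHD(\Sigma,\X)/n$. We call $X$ \emph{explicit} if its dataset can be listed in polynomial time. Sums of boundedly many independent explicit vectors are explicit. So are their mixtures with fixed rational weights.

\subsection{Kerdock codes and switches}\label{sec:blocks}

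Let $M\ge16$ be a power of $4$. The Kerdock code of length $M$ is a symmetric set of $M^2$ sign vectors in $\R^M$, computable in time polynomial in $M$ (\citealp{Kerdock}; \citealp[Chapter~15]{MS}). We use two of its properties:
\begin{itemize}
\item any two words $x'\ne\pm x$ satisfy $|x\tr x'|\le\sqrt M$;
\item any four coordinates of a uniformly random word $x$ are independent uniform signs.
\end{itemize}
The second property gives
\begin{equation}\label{eq:mom}
\E(a\tr x)^2=\|a\|^2,\qquad\E(a\tr x)^4\le3\|a\|^4 .
\end{equation}
The same codes underlie the large sets of equiangular lines of \citet{deCaen}, which suggested the following use of them.

Number the coordinates $0,\dots,M-1$. Condition a random word on $x_0=x_1$, and let $K=(x_1,\dots,x_{M-1})$. Put $W=\mathrm{diag}(2,1,\dots,1)$, a matrix of order $M-1$ and trace $M$.

\begin{lemma}\label{lem:K}
The vector $K$ is symmetric, $\E KK\tr=I$, and $\E(a\tr K)^4\le6\|a\|^4$. For each $x$ in the support of $K$, the vector $v_x=Wx/\sqrt M$ satisfies $\PP(|v_x\tr K|>1)\le4/M^2$.
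\end{lemma}

\begin{proof}
The conditional law has density $1+x_0x_1\le2$ with respect to the uniform law on the code. This gives the symmetry and the fourth moment. For $i,j\ge1$ we have $\E[x_ix_j(1+x_0x_1)]=\delta_{ij}$ by four-wise independence. Finally, $x\tr Wx'$ is the inner product of the two full words. So $|v_x\tr K|\le1$ unless $K=\pm x$, and $K$ is uniform on $M^2/2$ points.
\end{proof}

The next lemma is proved in Section~\ref{sec:switch}.

\begin{lemma}\label{lem:switch}
There are an absolute constant $c_1>0$ and a polynomial-time algorithm that maps a Boolean formula $\varphi$ to an explicit symmetric random vector $Y$ in $\Q^p$, a point $y$ with $\PP(Y=\pm y)\ge1/3$, and a positive semidefinite matrix $S$, with the following properties.
\begin{itemize}
\item[(i)] If $\varphi$ is satisfiable, some sign vector $w$ has $|w\tr Y|=1$ always, and $w\tr Sw\le1/16$.
\item[(ii)] If $\varphi$ is unsatisfiable, then for every $w\in\R^p$,
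\[
\PP\big((w\tr Y)^2\le w\tr Sw\big)\ge c_1,\qquad\PP\big((w\tr Y)^2\ge10\,w\tr Sw\big)\ge c_1 .
\]
\end{itemize}
\end{lemma}

We shall use one elementary fact repeatedly. Let $U,U'$ be independent real random variables, with $U'$ symmetric. Given $U$ and $|U'|$, each of the events $UU'\le0$ and $UU'\ge0$ has probability at least $1/2$. On the first, $(U+U')^2\le U^2+U'^2$, and on the second the reverse inequality holds. Consequently, for independent $X,X'$ with $X'$ symmetric,
\begin{equation}\label{eq:sum}
D(\Sigma+\Sigma',X+X')\ge\tfrac12D(\Sigma,X)\,D(\Sigma',X').
\end{equation}

To obtain positive definite matrices we add noise. Let $Z\in\R^d$ be zero with probability $1/2$. Otherwise let it consist of the first $d$ coordinates of a random word of the shortest Kerdock code of length at least $d$. By \eqref{eq:mom} and the Paley--Zygmund inequality,
\begin{equation}\label{eq:noise}
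D(tI,Z)\ge1/24\qquad\text{for all }t\in[0,1/2].
\end{equation}

\subsection{The dataset of a pair of formulas}\label{sec:data}

Put $c'=\min\{c_1/24,\,1/648\}$ and $c=c'/3456$. Let $\varphi_1,\varphi_2$ be formulas whose switches have dimensions $p_1,p_2$. Let $M$ be the least power of $4$ with $M\ge\max\{40(p_1+p_2),1/c\}$.

The coordinates form four blocks $g=(s,j)$, with $s,j\in\{1,2\}$. Block $(s,j)$ is a copy of $\R^{M-1}\times\R^{p_s}$. Thus $d=4(M-1)+2p_1+2p_2$, and
\begin{equation}\label{eq:d}
3M\le d\le4.05\,M,\qquad\frac{4}{3M^2}\le\frac{22}{d^2}.
\end{equation}
For each block $g=(s,j)$ take a copy $K_g$ of $K$ and a copy $Y_g$ of the switch of $\varphi_s$. Choose a \emph{side} $s\in\{1,2\}$ and a nonempty set $J\subseteq\{1,2\}$ uniformly at random. The blocks $(s,j)$ with $j\in J$ are \emph{active}; each block is active with probability $1/3$. Define
\[
X^0_g=\begin{cases}(K_g,0)&\text{if $g$ is active,}\\(0,Y_g)&\text{otherwise,}\end{cases}
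\qquad\qquad X=X^0+\tau Z .
\]
All the random choices are independent, and $\tau$ is a rational number with $0<\tau\le1/(400d^2)$. The vector $X$ is explicit and symmetric. Let $\X$ be its dataset.

\subsection{An unsatisfiable formula gives a deep matrix}\label{sec:deep}

\begin{lemma}\label{lem:deep}
If at least one of $\varphi_1,\varphi_2$ is unsatisfiable, there is a positive semidefinite $\Sigma_0$ with $D(\Sigma_0+t\tau^2I,X)\ge c$ for all $t\in[0,1/2]$.
\end{lemma}

\begin{proof}
Let $\varphi_s$ be unsatisfiable, with matrix $S$ from Lemma~\ref{lem:switch}. Condition on the side being $s$. Let $X'$ be the part of $X^0$ in the two blocks of that side, which we index by $j$. Let $\Sigma'$ be block diagonal, equal to $\frac23I\oplus S$ on each of these blocks. We claim that $D(\Sigma',X')\ge c'$.

Take $u=(a_1,w_1,a_2,w_2)$. With probability $1/3$ each, $u\tr X'$ equals
\[
a_1\tr K_1+w_2\tr Y_2,\qquad a_2\tr K_2+w_1\tr Y_1,\qquad\text{or}\qquad a_1\tr K_1+a_2\tr K_2 .
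\]
Put $P=\|a_1\|^2+\|a_2\|^2$ and $r_j=w_j\tr Sw_j$. Then $q=u\tr\Sigma'u=\frac23P+r_1+r_2$.

\emph{Points inside the slab.} By symmetry assume $\|a_1\|\le\|a_2\|$, and use the first case. By Markov's inequality, $(a_1\tr K_1)^2\le\frac43\|a_1\|^2\le\frac23P$ with probability at least $1/4$. Independently, $(w_2\tr Y_2)^2\le r_2$ with probability at least $c_1$. The two terms have a nonpositive product with conditional probability at least $1/2$. Hence $\PP((u\tr X')^2\le q)\ge c_1/24$.

\emph{Points outside the slab.} Suppose first that $r_1+r_2\le P/6$, so that $q\le5P/6$. The sum in the third case has second moment $P$ and fourth moment at most $6P^2$. By the Paley--Zygmund inequality its square is at least $5P/6$ with probability at least $1/216$. Hence $\PP((u\tr X')^2\ge q)\ge1/648$.

Otherwise $q\le5(r_1+r_2)\le10r_j$, where $r_j$ is the larger of $r_1,r_2$. Use the case that contains $Y_j$. We have $(w_j\tr Y_j)^2\ge10r_j$ with probability at least $c_1$, and the two terms have a nonnegative product with conditional probability at least $1/2$. Hence $\PP((u\tr X')^2\ge q)\ge c_1/6$. This proves the claim.

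Under our conditioning, the other two blocks are independent copies of $(0,Y)$, where $Y$ is the switch of the other formula. The matrix $yy\tr$ of that switch has $D(yy\tr,Y)\ge1/3$, whether or not the formula is satisfiable. Let $\Sigma_0$ be the direct sum of $\Sigma'$ and two copies of $0\oplus yy\tr$. Apply \eqref{eq:sum} three times, use \eqref{eq:noise}, and recall that side $s$ has probability $1/2$. The depth is at least $\frac12\cdot c'\cdot\frac16\cdot\frac16\cdot\frac1{48}=c$.
\end{proof}

\subsection{A deep matrix identifies the satisfiable formula}\label{sec:read}

Let $\sigma_g$ be the diagonal entry of $\Sigma$ at the first coordinate of block $g$, and put
\[
T_s(\Sigma)=\sigma_{(s,1)}+4\sigma_{(s,2)} .
\]

\begin{lemma}\label{lem:read}
Let $0\le\eta\le1/(10d)$ and $\varepsilon=\eta+12\tau d$. Suppose that $\SHD_\eta(\Sigma,\X)>22\,n/d^2$. Then $T_1(\Sigma)+T_2(\Sigma)>3/4$. If $\varphi_s$ is satisfiable, then $T_s(\Sigma)\le5M\varepsilon<1/4$.
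\end{lemma}

\begin{proof}
Every direction $u$ used below has $\|u\|\le\sqrt d$, so $|u\tr X-u\tr X^0|\le2\tau d$. We have $(1-2\tau d)^2/(1+\eta)\ge1-\varepsilon$ and $(1+\eta)(1+2\tau d)^2\le1+\varepsilon$. By \eqref{eq:low}, \eqref{eq:up} and \eqref{eq:d},
\begin{align}
|u\tr X^0|\ge1\text{ always}&\quad\Longrightarrow\quad u\tr\Sigma u\ge1-\varepsilon,\label{eq:L}\\
\PP(|u\tr X^0|>1)\le4/(3M^2)&\quad\Longrightarrow\quad u\tr\Sigma u\le1+\varepsilon.\label{eq:U}
\end{align}

Let $u$ have the entry $\pm j$ at the first coordinate of each block $(s,j)$, and zeros elsewhere. Then $|u\tr X^0|\in\{1,2,3\}$. Averaging \eqref{eq:L} over the sixteen choices of signs gives $T_1+T_2\ge1-\varepsilon>3/4$.

Now let $\varphi_s$ be satisfiable, with $w$ from Lemma~\ref{lem:switch}(i), and fix a block $g=(s,j)$. Let $\Gamma$ be the principal submatrix of $\Sigma$ on the first $M-1$ coordinates of $g$. Let $\lambda$ be the value of the quadratic form of $\Sigma$ at the vector $(0,w)$ of this block.

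The directions $(e_i,\pm w)$ in block $g$ are flat for $X^0$. Averaging \eqref{eq:L} over the sign gives $\Gamma_{ii}+\lambda\ge1-\varepsilon$. Averaging further with the weights $W_{ii}/M$ gives
\[
\mathrm{tr}(W\Gamma)/M+\lambda\ge1-\varepsilon .
\]
For $u=(v_x,\pm w)$, the event $|u\tr X^0|>1$ requires $g$ to be active. By Lemma~\ref{lem:K} its probability is at most $\frac13\cdot4/M^2$. Average \eqref{eq:U} over the sign and over $x$ distributed as $K$. Since $\E\,v_Kv_K\tr=W^2/M$, we get
\[
\mathrm{tr}(W^2\Gamma)/M+\lambda\le1+\varepsilon .
\]
Now $W^2-W=2e_1e_1\tr$. Subtracting the two inequalities gives $\sigma_g=\Gamma_{11}\le M\varepsilon$. Hence $T_s\le5M\varepsilon$, which is below $1/4$ because $\varepsilon\le0.13/d$ and $M\le d/3$.
\end{proof}

\subsection{Completing the proofs}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that exactly one of $\varphi_1,\varphi_2$ is satisfiable, say $\varphi_s$, and let $s'$ be the other index. By Lemma~\ref{lem:deep} with $t=1/4$, the dataset $\X$ satisfies the promise of the theorem.

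For task (i) take $\tau=1/(400d^2)$. By Lemma~\ref{lem:read}, every solution has $T_s(\Sigma)<1/4$ and $T_{s'}(\Sigma)>1/2$.

For task (ii) take $\tau=1/(400d^2\Lambda^2)$, which has polynomial bit length. Every median $\Sigma^*$ has depth at least $cn>22\,n/d^2$. Lemma~\ref{lem:read} with $\eta=0$ gives $T_s(\Sigma^*)\le20\tau d^2=1/(20\Lambda^2)$ and $T_{s'}(\Sigma^*)>1/2$. So every solution has $T_s(\Sigma)\le1/(20\Lambda)$ and $T_{s'}(\Sigma)>1/(2\Lambda)$.

In both cases the smaller of $T_1(\Sigma),T_2(\Sigma)$ marks the satisfiable formula. A polynomial-time algorithm for either task thus gives a polynomial-time rule that selects one of two formulas, and selects the satisfiable one whenever exactly one is satisfiable. If the algorithm exceeds its time bound or returns no matrix, the rule selects arbitrarily.

Such a rule decides satisfiability \citep{Selman}. Given $\varphi$, substitute the two truth values for its first variable, keep the selected formula, and repeat. If $\varphi$ is satisfiable, so is every formula kept, and we end with a satisfying assignment. Checking the final assignment decides $\varphi$.
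\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
For (ii) take $\varphi_1=\varphi_2=\varphi$. If $\varphi$ is unsatisfiable, use Lemma~\ref{lem:deep}. If it is satisfiable, a matrix of depth above $22\,n/d^2$ would have $3/4<T_1+T_2<1/2$ by Lemma~\ref{lem:read}.

For (i) take the switch of $\varphi$ in $\R^p$, and put $\tau=1/(4p)$, $X=Y+\tau Z$ and $\Sigma=S+\tau^2I/2$. If $\varphi$ is unsatisfiable, $D(\Sigma,X)\ge c_1/48\ge c$ by Lemma~\ref{lem:switch}, \eqref{eq:sum} and \eqref{eq:noise}. If it is satisfiable, the flat sign vector $w$ has $(w\tr X)^2\ge9/16$ always, while $w\tr\Sigma w\le1/16+1/32$. So the depth is zero.
\end{proof}

\begin{remark}
The reduction for Theorem~\ref{thm:main} does not depend on the data being in special position. Move each point by at most $\tau$, and so little that $(u\tr x_i)^2$ changes by at most $\tau^2/4$ for all unit vectors $u$. The proof of Lemma~\ref{lem:read} allows for this displacement. Lemma~\ref{lem:deep} with $t=0$ and $t=1/2$ shows that $\Sigma_0+\tau^2I/4$ still has depth at least $cn$.
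\end{remark}

\section{Proof of Lemma~\ref{lem:switch}}\label{sec:switch}

The small values required in Lemma~\ref{lem:switch}(ii) come from a standard reduction, given in Section~\ref{sec:test}. The large values come from an encoding built in Sections~\ref{sec:step} and~\ref{sec:code}. Section~\ref{sec:asm} combines the two. For $z\in\R^a$ we write
\[
|z|_q=\Big(\frac1a\sum_i|z_i|^q\Big)^{1/q},\qquad\dens(z;t)=\frac1a\,\#\{i:|z_i|\ge t\}.
\]

\subsection{Subspaces whose vectors have many small entries}\label{sec:test}

The construction and decoding in the next lemma follow \citet{GRSW} and \citet{BRS}.

\begin{lemma}\label{lem:test}
For each fixed $\kappa\in(0,1]$, one can map a formula $\varphi$ in polynomial time to a rational subspace $\mathcal T\subseteq\R^k$ such that the following holds. If $\varphi$ is satisfiable, $\mathcal T$ contains a sign vector. Otherwise every $f\in\mathcal T$ has $|f_i|\le\kappa|f|_2$ for at least a fraction $\kappa/64$ of the indices $i$.
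\end{lemma}

\begin{proof}
An instance of smooth label cover is a regular graph with maps $\pi_{e,v}:\{1,\dots,\ell\}\to\{1,\dots,\ell'\}$, one for each edge $e$ and endpoint $v$. A labeling of the vertices satisfies $e=\{v,v'\}$ if the labels of $v$ and $v'$ have the same image under $\pi_{e,v}$ and $\pi_{e,v'}$. We use the theorem of \citet{GRSW}, in the form stated by \citet{BRS}. For every $\zeta>0$ there is an integer $t$ such that, for every $\gamma>0$, satisfiability reduces in polynomial time to instances with constant $\ell,\ell'$ and these properties:
\begin{itemize}
\item if $\varphi$ is satisfiable, some labeling satisfies all edges, and otherwise every labeling satisfies less than a fraction $\zeta$ of them;
\item every fiber of every $\pi_{e,v}$ has at most $t$ elements;
\item for each $v$ and labels $i\ne i'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.
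\end{itemize}
Choose $\theta=\kappa^2/32$, then $\zeta=\frac14(\theta^2/36)^2$, and then $\gamma=\frac18\big(\theta^2/(144t^2)\big)^2$.

Consider families of vectors $a_v\in\R^\ell$, one per vertex, such that for every edge $e=\{v,v'\}$ and every $j$,
\begin{equation}\label{eq:proj}
\sum_{i:\,\pi_{e,v}(i)=j}a_v(i)=\sum_{i:\,\pi_{e,v'}(i)=j}a_{v'}(i).
\end{equation}
Let $\mathcal T$ consist of the corresponding vectors $f(v,\epsilon)=\epsilon\tr a_v$, indexed by vertices $v$ and $\epsilon\in\{-1,1\}^\ell$. A labeling that satisfies all edges gives coordinate vectors $a_v$ obeying \eqref{eq:proj}, and so a sign vector in $\mathcal T$.

Let $\varphi$ be unsatisfiable. The claim is trivial for $f=0$, so assume $|f|_2=1$. The average of $\|a_v\|^2$ is then $1$, so at most $1/9$ of the vertices have $\|a_v\|>3$. Call any other vertex \emph{diffuse} if $\|a_v\|_\infty\le\theta$, and \emph{peaked} otherwise.

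A diffuse vertex has $\PP_\epsilon(|\epsilon\tr a_v|\le\kappa)\ge\kappa/8$. For $\|a_v\|\le\kappa/2$ this follows from Chebyshev's inequality. Otherwise, a centered normal variable of variance at most $9$ lies in $[-\kappa,\kappa]$ with probability at least $\kappa/4$, and the Berry--Esseen error for this interval is at most $2\theta/\|a_v\|\le\kappa/8$. It thus suffices to show that at least $1/8$ of the vertices are diffuse.

Suppose not. Then more than $3/4$ of the vertices are peaked, and by regularity at least half of the edges join two peaked vertices. For peaked $v$ let
\[
I_v=\{i:|a_v(i)|\ge\theta/2\},\qquad J_v=\{i:|a_v(i)|\ge\theta/(4t)\}.
\]
Then $1\le\#I_v\le36/\theta^2$ and $\#J_v\le144t^2/\theta^2$. The map $\pi_{e,v}$ fails to be injective on $J_v$ for at most $1/8$ of the edges at $v$. So at least $1/4$ of all edges $e=\{v,v'\}$ have both ends peaked and both maps injective on these sets.

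On such an edge take $i$ with $|a_v(i)|>\theta$, and let $j=\pi_{e,v}(i)$. The left side of \eqref{eq:proj} is at least $3\theta/4$ in absolute value. On the right, at most one index belongs to $J_{v'}$, and the others contribute at most $\theta/4$. Hence some $i'\in I_{v'}$ has $\pi_{e,v'}(i')=j$. Give each peaked $v$ an independent uniform label from $I_v$. The expected fraction of satisfied edges is at least $\frac14(\theta^2/36)^2=\zeta$, a contradiction.
\end{proof}

\subsection{One step of spreading}\label{sec:step}

The next lemma is a form of the theorem of \citet{Kashin}; for part (ii) compare \citet{LV}. We need it only for two constant values of $\Delta$, so its probabilistic proof does not make the reduction randomized.

\begin{lemma}\label{lem:kashin}
There are absolute constants $C_0,C_1,\gamma_0>0$ such that, for all large $\Delta$ and $N=C_0\Delta$, there are $N\times\Delta$ sign matrices $G_1,G_2$ with these properties.
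\begin{itemize}
\item[(i)] For all $z,w\in\R^\Delta$, $\dens(G_1z+G_2w;\|z\|/4)\ge\gamma_0$.
\item[(ii)] For every $z$ there is $w$ with $\|G_1z+G_2w\|_\infty\le C_1\|z\|$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s<m$, a uniformly random $m\times s$ sign matrix has all singular values in $[\frac12\sqrt m,\frac32\sqrt m]$, except with probability at most $2\cdot24^se^{-c_0m}$, where $c_0>0$ is absolute \citep[Lemma~5.1]{BDDW}. Choose a large integer $C_0>24$, then a small $\gamma_0$, and put $s=\lceil\gamma_0N\rceil$. A union bound over the $\binom Ns$ supports shows that, for large $\Delta$, some $G=(G_1,G_2)$ satisfies
\begin{align}
\tfrac12\sqrt N\|x\|\le\|Gx\|\le\tfrac32\sqrt N\|x\|&\quad\text{for all }x\in\R^{2\Delta},\label{eq:G1}\\
\tfrac12\sqrt\Delta\|y\|\le\|G_j\tr y\|\le\tfrac32\sqrt\Delta\|y\|&\quad\text{for $j=1,2$ and all $y$ with at most $s$ nonzero entries.}\label{eq:G2}
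\end{align}

(i) Let $x=(z,w)\ne0$. By \eqref{eq:G2}, any $s$ entries of $Gx$ have sum of squares at most $\frac92\Delta\|x\|^2$. If fewer than $s$ entries reached $\|x\|/4$ in absolute value, then $\|Gx\|^2\le(\frac92\Delta+\frac N{16})\|x\|^2<\frac N4\|x\|^2$, contrary to \eqref{eq:G1}.

(ii) Let $G_2\tr y=0$. Write $y=y'+y''$, where $y'$ keeps the $s$ entries of largest absolute value. Then $\|y''\|\le\|y\|_1/\sqrt s$, and
\[
\tfrac12\sqrt\Delta\|y'\|\le\|G_2\tr y'\|=\|G_2\tr y''\|\le\tfrac32\sqrt N\|y''\| .
\]
Thus $\|y\|\le(1+3\sqrt{C_0})\|y\|_1/\sqrt s$. By \eqref{eq:G1}, $|y\tr G_1z|\le C_1\|y\|_1\|z\|$ with an absolute $C_1$. By duality, the $\ell_\infty$ distance from $G_1z$ to the range of $G_2$ is at most $C_1\|z\|$.
\end{proof}

An \emph{encoding} of $\R^a$ in $\R^b$ is a rational linear subspace of $\R^a\times\R^b$. If it contains $(z,z')$, we write $z\to z'$ and call $z'$ a codeword of $z$. A vector may have many codewords, and this freedom is essential. We describe encodings by linear equations with auxiliary unknowns. Gaussian elimination then gives a basis in polynomial time.

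The next lemma adapts the distance amplification of \citet{ABNNR}. Expanders were used to spread real vectors by \citet{GLR}.

\begin{lemma}\label{lem:step}
There is an absolute constant $\beta\in(0,1/2]$ such that, for each fixed integer $A\ge2$, there are integers $b_A,R_A$ and encodings of $\R^a$ in $\R^{b_Aa}$, computable in time polynomial in $a$, with these properties.
\begin{itemize}
\item[(i)] For each integer $R\ge R_A$, every integer vector with entries in $[-R,R]$ has an integer codeword with entries in $[-R,R]$.
\item[(ii)] If $z\to z'$ and $t>0$, then $\dens(z';\beta t/\sqrt A)\ge\min\{A\,\dens(z;t),\,\beta\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Delta=C_2A$, where the absolute integer $C_2\ge16/\gamma_0$ is large enough for Lemma~\ref{lem:kashin}. There is a $\Delta$-regular bipartite multigraph, with $a$ vertices on each side, whose biadjacency matrix $F$ has second singular value at most $2\sqrt\Delta$ \citep{MSS}. It can be found in deterministic polynomial time \citep{Cohen}. For a set $U$ of $\rho a$ left vertices, the vector $F\mathbf 1_U$ has sum $\Delta\rho a$ and squared norm at most $\Delta^2\rho^2a+4\Delta\rho a$. By the Cauchy--Schwarz inequality, the fraction of right vertices adjacent to $U$ is at least
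\begin{equation}\label{eq:exp}
\frac{\Delta\rho}{\Delta\rho+4}\ge\min\Big\{\frac{\Delta\rho}8,\frac12\Big\}.
\end{equation}

Place $z$ on the left vertices. For a right vertex $v$, let $z_v\in\R^\Delta$ list the values at its neighbors. Put $H=\lceil(C_1+1)\sqrt\Delta\rceil$. We declare $z\to z'=(h_v,l_v)_v$ if there are $w_v\in\R^\Delta$ with
\[
G_1z_v+G_2w_v=Hh_v+l_v\qquad\text{for all }v .
\]
Thus $b_A=2N$. Set $R_A=H$.

(i) Take $w_v$ from Lemma~\ref{lem:kashin}(ii) and round it to an integer vector. The left side is then an integer vector with entries at most $C_1\sqrt\Delta R+\Delta\le HR$ in absolute value. Division by $H$ with remainder gives $\|h_v\|_\infty\le R$ and $\|l_v\|_\infty<H\le R$.

(ii) Let $U=\{i:|z_i|\ge t\}$ and $\rho=\dens(z;t)$. If $v$ is adjacent to $U$, then $\|z_v\|\ge t$. By Lemma~\ref{lem:kashin}(i), at least $\gamma_0N$ of the $2N$ entries of $(h_v,l_v)$ reach $t/(4H+4)$ in absolute value. With \eqref{eq:exp}, this gives
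\[
\dens\big(z';t/(4H+4)\big)\ge\min\{A\rho,\,\gamma_0/4\}.
\]
Since $H/\sqrt A$ is bounded by an absolute constant, the claim follows.
\end{proof}

\subsection{Encoding sign vectors by sign vectors}\label{sec:code}

We now build an encoding that preserves exact flatness, and whose codewords always display the Euclidean norm of the message on a constant fraction of their entries. Its two-pass structure is borrowed from the codes of \citet{Spielman}.

\begin{lemma}\label{lem:code}
There are an absolute rational constant $c_2\in(0,1]$ and encodings of $\R^k$, computable in time polynomial in $k$, such that
\begin{itemize}
\item[(i)] every sign vector has a codeword that is a sign vector;
\item[(ii)] for all real $f$ and $\sigma$ with $f\to\sigma$, $\dens(\sigma;c_2|f|_2)\ge c_2$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $k\ge16$ is a power of $4$. Indeed, padding $f$ with auxiliary unknowns to such a length lowers $|f|_2$ by a factor of at most $4$. Fix an integer $A\ge(2/\beta^2)^6$, so that $A\ge2^{18}$. Put $R=\max\{R_A,R_2,2\}$, and let $L$ be the least integer with $A^L\ge2k^2$. The encoding has four stages.

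\emph{Stage 1.} Let $g_1,\dots,g_{2k^2}$ list the $k^2$ Kerdock words of length $k$, together with $k$ copies of each $e_i$. We require $z^0\in\R^{2k^2}$ to satisfy
\begin{equation}\label{eq:st1}
k^{3/2}f=\sum_mz^0_m\,g_m .
\end{equation}

\emph{Stage 2.} We require $z^0\to z^1\to\dots\to z^L$, using Lemma~\ref{lem:step} with parameter $A$.

\emph{Stage 3.} Let $y^{L+1}$ be the zero vector of the same length as $z^L$. For $j=L,\dots,1$, repeat $z^j$ until it is as long as $y^{j+1}$, and concatenate the two. We require $y^j$ to be a codeword of this concatenation, using Lemma~\ref{lem:step} with parameter $2$.

\emph{Stage 4.} For each entry $y^1_i$ we require $2y^1_i=\sigma_{i,1}+\dots+\sigma_{i,2R}$. The codeword is $\sigma=(\sigma_{i,m})$.

There are $2L=O(\log k)$ steps in Stages 2 and 3, and each multiplies the length by a constant integer. So the repetitions in Stage~3 are possible, and the system has polynomial size.

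(i) By \eqref{eq:mom} and H\"older's inequality, a random Kerdock word $x$ has $\E|a\tr x|\ge\|a\|/\sqrt3$. The combinations of Kerdock words with coefficients in $[-2,2]$ form a convex body with support function $2k^2\,\E|a\tr x|\ge k^2\|a\|$. It contains the ball of radius $k^2$, and so the vector $k^{3/2}f$ for every sign vector $f$.

Take a vertex of the polytope of coefficient vectors that represent $k^{3/2}f$. At most $k$ of its entries differ from $\pm2$; round these to the nearest integers. The resulting error is an integer vector with entries at most $k/2$ in absolute value. The copies of the $e_i$ remove it with coefficients in $\{-1,0,1\}$. So \eqref{eq:st1} has an integer solution with entries in $[-2,2]$. By Lemma~\ref{lem:step}(i), all $z^j$ and $y^j$ can be chosen as integer vectors with entries in $[-R,R]$. Finally, every even integer in $[-2R,2R]$ is a sum of $2R$ signs.

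(ii) Let $f\ne0$, and take any real solution of the system. For a unit vector $a$, the average of $(a\tr g_m)^4$ is at most $2$, by \eqref{eq:mom}. H\"older's inequality in \eqref{eq:st1} therefore gives $|f|_2\le3|z^0|_{4/3}$. Put $\mu=|f|_2/(6A)$ and $t_j=\mu A^{2j/3}$. We claim that
\begin{equation}\label{eq:scale}
\dens(z^0;t_j)\ge A^{-j}\qquad\text{for some }j\in\{1,\dots,L\}.
\end{equation}
If not, no entry of $z^0$ reaches $t_L$ in absolute value, and
\[
|z^0|_{4/3}^{4/3}\le\sum_{j=0}^{L-1}A^{-j}t_{j+1}^{4/3}\le\mu^{4/3}A^{8/9}\sum_{j\ge0}A^{-j/9}\le2\mu^{4/3}A^{8/9}.
\]
Then $|f|_2\le6\mu A^{2/3}<|f|_2$, which is impossible.

Take $j$ from \eqref{eq:scale}. Applying Lemma~\ref{lem:step}(ii) $j$ times gives
\[
\dens\big(z^j;\mu(\beta A^{1/6})^j\big)\ge\beta .
\]
In each step of Stage~3, concatenation at most halves the density. The encoding restores it to $\beta$, at the price of a factor $\beta/\sqrt2\ge\beta/2$ in magnitude. There are $j$ such steps from $z^j$ to $y^1$. Since $\beta^2A^{1/6}/2\ge1$, we conclude that $\dens(y^1;\mu)\ge\beta$.

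If $|y^1_i|\ge\mu$, then some $|\sigma_{i,m}|\ge\mu/R$. Hence $\dens\big(\sigma;|f|_2/(6AR)\big)\ge\beta/(2R)$. As $A$, $R$ and $\beta$ are absolute constants, this proves (ii).
\end{proof}

\subsection{Assembling the switch}\label{sec:asm}

Put $\kappa=c_2/4$. Take $\mathcal T$ from Lemma~\ref{lem:test} and the encoding from Lemma~\ref{lem:code}, and let
\[
\mathcal E=\{(f,\sigma):f\in\mathcal T,\ f\to\sigma\},\qquad p=\dim\mathcal E .
\]
By Gaussian elimination, choose $p$ coordinates whose values $w\in\R^p$ parametrize $\mathcal E$. Every coordinate $\omega$ of $(f,\sigma)$ then equals $w\tr y_\omega$ for a rational vector $y_\omega$.

With probability $1/3$ each, let $\omega$ be a uniformly random coordinate of $f$, a uniformly random coordinate of $\sigma$, or the first coordinate of $f$. Let $Y=\pm y_\omega$, with an independent uniform sign. Let $y$ be the vector $y_\omega$ of the first coordinate of $f$. Define $S$ by $w\tr Sw=\kappa^2|f|_2^2$.

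If $\varphi$ is satisfiable, $\mathcal E$ contains a sign vector, by Lemmas~\ref{lem:test} and~\ref{lem:code}(i). Its parameter $w$ is a sign vector with $|w\tr Y|=1$ always and $w\tr Sw=\kappa^2\le1/16$.

If $\varphi$ is unsatisfiable, Lemma~\ref{lem:test} gives $\PP((w\tr Y)^2\le w\tr Sw)\ge\kappa/192$ for every $w$. Lemma~\ref{lem:code}(ii) gives $\PP((w\tr Y)^2\ge16\,w\tr Sw)\ge c_2/3$. Lemma~\ref{lem:switch} follows with $c_1=\kappa/192$. \qed

\end{document}
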